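# Approximating Multicast Congestion Within (log log n)^{1+o(1)} in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm that approximates multicast congestion in undirected graphs, with unit capacities and unit requests, within a factor $\log\log n\cdot(\log\log\log n)^{O(1)}$. The guarantee holds against the cut relaxation. Together with the known lower bound, this shows that the integrality gap of the relaxation is $(\log\log n)^{1\pm o(1)}$, both for multicasts and for paths.

## 1 The Problem

We are given a connected undirected graph $G=(V,E)$ on $n$ vertices and *requests* $S_1,\dots,S_m\subseteq V$, whose elements are called terminals. We must connect each request by a tree, minimizing the *congestion*, which is the largest number of trees sharing an edge. If all requests have two terminals, this is the path congestion problem.

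Vempala and Vöcking [16] gave an $O(\log n)$ approximation and asked whether the factor can be improved. The decomposition theorem of Carr and Vempala [4] yields $O(\log n/\log\log n)$, the ratio that Raghavan and Thompson [15] obtained for paths. To our knowledge no better ratio has been published for either problem.

For paths, Andrews et al. [2] showed that the flow relaxation has integrality gap $\Omega(\log\log n/\log\log\log n)$. They also proved hardness of the same order, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. We show that these lower bounds are nearly tight, even for multicasts.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given requests in a simple undirected graph whose cut relaxation has optimum $z$, finds with high probability trees of congestion at most*
$$\max(1,z)\cdot\log\log n\cdot(\log\log\log n)^{O(1)}.$$

Randomized rounding overloads few edges. When all large sets have large boundaries, the affected pieces of the trees can be rerouted (Section 5). The main obstacle is that small cuts can be nested to any depth, and rounding errors might add up over the levels.

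We prevent this by spreading out the traffic that crosses a set before routing the set's own requests (Section 3). The edges where spreading is impossible are covered by a few parallel walks. For such graphs we give a recursion whose depth is logarithmic in the number of walks (Section 4).

Several ideas come from earlier work.

- Contracting sets that can route any boundary demand, and the size bound $s^{O(\log\log s)}$ for the result, are due to Chuzhoy [8]. We need a polynomial-time, integral version with the spreading property.
- Well-linked sets were used as switches in [1, 5, 7].
- Splitting the load inherited by a subproblem so that it stays bounded appears, in another setting, in [3].
- Routing on short paths by the local lemma goes back to [11].

## 2 The Relaxation

We use the relaxation LP1 of [16]:
$$\min z\quad\text{s.t.}\quad x_i(\delta(X))\ge1\ \ (X\text{ splits }S_i),\qquad \sum_i x_{ie}\le z\ \ (e\in E),\qquad x\ge0 .$$
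An instance has *value $C$* if $C\ge\max(1,z)$. We allow parallel edges and let $N$ be the number of edges, which we assume is large. An algorithm has *ratio $g(N)$* if it achieves congestion $g(N)C$ on graphs with at most $N$ edges. It suffices to give each request a connected subgraph containing its terminals. Logarithms are to base 2.

A multiset of vertices is *$\alpha$-well-linked* if every cut has at least $\alpha a$ edges, where $a$ is the smaller number of its members on the two sides. It is a *crossbar* if every matching on it can be routed integrally with congestion $O(1)$. We use the following results. Each comes with a polynomial-time algorithm whose failure probability can be made inverse polynomial in the size of our input.

- **T1** (well-linked decomposition; see [7, 8]). Given $k$ terminals and $\alpha\le1/\mathrm{polylog}\,k$, one can remove $\alpha k\,\mathrm{polylog}\,k$ edges so that, in each piece, the terminals and the ends of removed edges are together $\alpha$-well-linked.
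- **T2** (routing with grouping [7]). An $\alpha$-well-linked multiset of size $k$, with $\alpha\le1$, contains a crossbar of size at least $\alpha k/\mathrm{polylog}\,k$.
- **T3** (integral concurrent flow [5]). For some constant $c$, integer demands between vertex pairs that have a fractional routing of congestion $1/\log^cN$ have an integral routing of congestion $O(1)$.
- **T4** [9, 14]. Every graph has a laminar family $\mathcal S$ of vertex sets with the following property. If the demand across each $S\in\mathcal S$ is at most $\lambda|\delta(S)|$, then there is a fractional routing of congestion $\lambda\,\mathrm{polylog}\,N$.
- **T5** [4]. The vector $2x_i$ dominates a convex combination of trees spanning $S_i$.
- **T6** [6]. A convex combination $y$ of spanning trees can be rounded to a random spanning tree that contains each edge set $F$ with probability at most $\prod_{e\in F}y_e$.
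- **T7** [13]. Consider bad events $A$, each determined by $|A|$ of a set of independent variables. Suppose that, for every variable, the events involving it satisfy $\sum 2^{|A|}\Pr[A]\le1/2$. Then resampling avoids all of them in an expected polynomial number of steps.

T5 and a Chernoff bound give congestion $O(C+\log N)$. So ratio $O(\log N)$ is available, and we may assume $C=O(\log N)$.

**Candidates.** Sample $M=128\lceil\log N\rceil$ trees per request from T5. With high probability each edge is in $O(CM)$ of them. Order the terminals along an Euler tour of each tree, and call the tree paths between consecutive terminals *candidates*. Viewed as edges between terminals, the candidates of a request form $M$ Hamiltonian paths. Each edge of the graph lies on $O(CM)$ candidates. The same trees provide candidates for any subset of the terminals.

**Classes.** Let $S$ be a vertex set. An *$S$-class* is a maximal set of terminals of one request, all in $S$, that has $M/2$ disjoint spanning trees made of candidates contained in $S$. The union of two intersecting such sets again has such trees. So the classes partition the request's terminals in $S$, and matroid union finds them.

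By the Nash-Williams–Tutte theorem, any $j\ge2$ classes are joined by fewer than $(j-1)M/2$ candidates contained in $S$. Otherwise a minimal violating family could be merged.

A class is *open* if it is not the whole request. We call $S$ *settled* once the edges given to each request connect each of its $S$-classes.

**Lemma 1.**
(a) *The $S$-classes, taken as separate requests in $G[S]$, have value $O(C)$.*
(b) *Choose any representative in each open class. The representatives can be joined to $\delta(S)$ by paths of congestion $O(C)$, also on $\delta(S)$. In particular there are $O(C|\delta(S)|)$ open classes.*

*Proof.* For (a), average the $M/2$ trees of each class. Different classes use different candidates.

For (b), fix a request and build a network on its open classes. Each class has supply 1 and node capacity 2. A candidate inside $S$ is an edge of capacity $4/M$. A candidate that leaves $S$ gives an edge of that capacity from each of its ends in $S$ to the sink.

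Consider a cut that has the classes $\mathcal Z$ on the source side and removes the classes $\mathcal Y$ and $f$ edges. If some terminal lies outside $\mathcal Z$, each Hamiltonian path has at least $|\mathcal Z|$ edges leaving classes of $\mathcal Z$. Hence
$$f\ge M|\mathcal Z|-(|\mathcal Z|+|\mathcal Y|)M/2.$$
Otherwise $|\mathcal Z|\ge2$ and $f\ge(|\mathcal Z|-1)M/2$. In both cases $2|\mathcal Y|+4f/M\ge|\mathcal Z|+|\mathcal Y|$, so all supplies can be routed.

Inside a class, spread the flow evenly over its trees. Each candidate then carries $O(1/M)$. The sum over all requests is a single-commodity flow of congestion $O(C)$, which we make integral. □

**Regions.** A *region* is a vertex set $S$ with half-edges, called *ports*, attached at its vertices. A subset $X\subseteq S$ is again a region. Its ports are the ports of $S$ attached in $X$ and the edges from $X$ to $S\setminus X$. We write $p(X)$ for their number. Given a partition of $S$, let $\nu(X)$ count the ports of the parts that are attached in $X$.

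**Lemma 2.** *Given a partition of $S$ and a set $X\subseteq S$, we can find $X'\subseteq X$ such that $p(X')\le p(X)$, every part $Y$ has $p(Y\setminus X')\le p(Y)$, and*
$$\sum_Y\big(p(Y)-p(Y\setminus X')\big)\ge\nu(X)-p(X).$$

*Proof.* Let $Y$ have $a_Y$ ports attached in $X$, and $c_Y$ edges between $Y\cap X$ and $Y\setminus X$. Remove from $X$ every part with $a_Y<c_Y$. Each removal lowers $p(X)$. Every other part loses $a_Y-c_Y\ge0$ ports. Finally, $\sum a_Y=\nu(X)$ and $\sum c_Y\le p(X)$. □

## 3 Routers

Put $t=\log\log N$, $u=\log t$ and $B=2^{t^2}$. Let $D=\Theta(u^3)$ and $\gamma=\Theta(u)$ be integers with sufficiently large constants.

A *layering with $b$ wires* is an ordered partition of the vertices into layers, together with $b$ walks called wires. The wires never move to an earlier layer, they cover all edges between layers, and together they use each edge at most $32D$ times.

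**Lemma 3.** *Suppose a graph has an integral flow of total supply $b$ and congestion at most $32D$. We can find another such flow with the same supplies and demands, and a layering with $b$ wires, such that each edge inside a layer carries at most one unit.*

*Proof.* Choose the flow $f$ to minimize $\sum_e\max(|f_e|-1,0)$. Draw an arc from $v$ to $w$ for each edge whose net flow from $v$ to $w$ is nonnegative. The layers are the strong components, in topological order.

An edge inside a layer lies on a directed cycle. If it carried two or more units, subtracting one unit around that cycle would lower the objective. Every edge between layers carries positive flow forward. So the paths of a flow decomposition serve as wires. □

A multiset of pairs of ports has *load $L$* if each port occurs at most $L$ times. A *router* is a single vertex, or a region $Y$ with the following structure.

- There is a sequence of $O(u^2)$ partitions, starting with $\{Y\}$. Each arises by layering every part of the previous one. Every part has at most $p(Y)\log N$ ports, and every layering has at most that many wires.
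- For all $L\ge D$, any pairs of load $L$ can be efficiently joined by walks in $Y$ with congestion at most $4DL$. On the edges inside the final layers the congestion is at most $L/2$.

**Lemma 4.** *A region $S$ with $s\le B$ ports can be partitioned in polynomial time into routers with at most $s^\gamma$ ports in total. Those that are not single vertices have at most $s$ ports each.*

*Proof.* If $s\le1$ or $|S|=1$, then $S$ is a router. Otherwise we make $S$ a router or find one of the following:

1. a cut with $a\le s/2$ ports of $S$ on one side and fewer than $a/3$ edges;
2. a partition into single vertices and parts with at most $s/2$ ports, having at most $Rs$ ports in total, where $R=t^{O(1)}$.

In both cases we recurse on the parts. In case 1 their port numbers satisfy $s_1^2+s_2^2\le(4a/3)^2+(s-2a/3)^2\le s^2$, so $s_1^\gamma+s_2^\gamma\le s^\gamma$. In case 2 the final total is at most $Rs(s/2)^{\gamma-1}\le s^\gamma$.

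Maintain a partition into single vertices and parts with at most $s/2$ ports, starting from single vertices. Call $X$ *improving* if $p(X)\le s/2$ and $\nu(X)>2p(X)$. Whenever we find such a set, we make the set $X'$ of Lemma 2 a new part and start again. This lowers $\nu(S)$. Suppose now that $\nu(S)>Rs$.

*Groups.* Choose $Rs$ ports of parts as terminals, and apply T1 with $\alpha=1/t^{O(1)}$, removing at most $Rs/100$ edges. At least half of the terminals lie in pieces with more than three terminals per port. Each such piece is improving or has at least $s$ terminals.

By T2, a $1/h$ fraction of the terminals of each piece forms a crossbar, where $h=t^{O(1)}$. Put $R=16Dh$ and $k=\lceil s/h\rceil$. We can then select $r=2\lceil Ds/k\rceil$ disjoint *groups* of $k$ terminals, each within one crossbar. Note that $rk\le4Ds$ and $\log r=O(u)$.

*Flows.* First send $D$ units from each port of $S$ to distinct group members. Then play the cut-matching game [10] on the $r$ groups. Answer each bisection by a flow that matches the members of one side to those of the other.

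We seek all these flows with congestion $32D$. If one does not exist, we get a cut with $c<s/8$ edges across which the demand exceeds $32Dc$. Let $X$ be the side with fewer ports of $S$. Unless case 1 applies, $X$ has at most $3c$ of them, so $p(X)\le4c$. Then $X$ must contain more than $32Dc$ terminals, so it is improving.

Each answer is an average of $k$ perfect matchings between groups. The potential decrease in [10] holds for every perfect matching across the bisection, and so by convexity it holds for averages. After $O(\log^2r)$ rounds, the multigraph of flow paths therefore lets every two groups exchange $\Omega(k/r)$ units simultaneously. We check this, and repeat the game if it fails.

Whenever a flow is created, we first apply Lemma 3 to its restriction to each current layer, and only then decompose it into paths. In a layer with $p$ ports the restriction has supply at most $4Ds+32Dp$. So all numbers of ports and wires stay below $sD^{O(u^2)}\le s\log N$.

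*Routing.* The first flow turns pairs of load $D$ into demands between groups, at most $k$ per group. Randomized rounding routes them in the multigraph, using each flow path $O(\log r)$ times. Each group member is an end of $O(\log^2r)$ flow paths. So the crossbars can join consecutive paths with congestion $O(\log^3r)$.

The total congestion is $O(D\log^3r)\le D^2$. Inside final layers it is $O(\log^3r)\le D/8$. Pairs of load $L\ge D$ split by edge colouring into at most $4L/D$ families of load $D$, which gives the required bounds. □

From now on, assume an algorithm of ratio $g\ge1$, and put $\kappa=D^2g(B^\gamma)$.

**Lemma 5.** *An instance of value $C$ with at most $B$ terminals in total can be solved with congestion $O(\kappa C)$.*

*Proof.* Attach a port at each terminal, apply Lemma 4, contract the routers, and run the given algorithm. In each router, chain the ports used by each request into pairs. These have load $O(g(B^\gamma)C)$, and we route them. □

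We often use this lemma to *merge*. Suppose $S$ is partitioned into settled sets with at most $B$ open classes in total. Keep one representative of each such class, and make the representatives in each $S$-class a request. Lemmas 1(a) and 5 then settle $S$ with additional congestion $O(\kappa C)$ inside $S$.

## 4 Rounding Along Wires

**Lemma 6.** *Suppose a region $S$ has a layering with $b\ge1$ wires, and call its ports exits. We can partition $S$ into chunks, each lying in one layer or having at most $3b$ ports, with the following property. Every port of every chunk can send one unit to the exits, with load at most 6 on each edge and each exit.*

*Proof.* Start with the layers as chunks. If the flow does not exist, we find $X$ with $\nu(X)>6p(X)$. Remove the set $X'$ of Lemma 2 from the chunks, and scan it in layer order.

Extend the current chunk until the next layer would raise its number of ports of $X'$ above $b$. Make that layer of $X'$ a separate chunk, and continue. Each such step consumes more than $b$ ports of $X'$ and makes two cuts of at most $b$ edges. So the new chunks are of the required kind and have at most $5p(X)$ ports in total. Thus $\nu(S)$ decreases. □

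**Theorem 2.** *Suppose a graph has a layering with $b\le B^{1/4}$ wires. An instance of value $C=O(\log N)$ with at most $B^{1/4}$ terminals per layer can be solved with congestion $O(\kappa C\log(b+2))$.*

*Proof.* Fix candidates. Any subset of a layer can be settled by Lemmas 1(a) and 5.

Let $S$ be a connected component of the graph induced by an interval of layers, and now let $b$ count only the wires meeting $S$. Each such wire meets $S$ in a single subwalk, so $|\delta(S)|\le2b$. If $b=0$, then $S$ lies in one layer.

Otherwise we settle $S$ using recursive calls on disjoint components of subintervals, each meeting at most $0.95b$ wires, and further congestion $O(\kappa C)$. This implies the theorem.

*Periods.* Scan the layers of $S$ and divide them into *blocks*. A block ends as soon as one of its components meets more than $0.95b$ wires. Call that component a *slice*. Group the blocks into *periods* of $P=\Theta(Cb)$ blocks each, followed by an incomplete period.

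A wire is *good* in a complete period if it meets at least $2P/3$ of its slices. At most $0.15b$ wires are not good. Any two good wires meet at least $P/3$ common slices.

In each complete period, attach a port called a *station* to some vertex of each good wire. Apply Lemma 6, with the stations and $\delta(S)$ as exits.

*Settling the chunks.* Let $X$ be a chunk with at most $3b$ ports. Mark the periods containing one of its ports, and the incomplete period. Call a layer special if it contains a port of $X$ or ends a block of a marked period.

Cut $X$ before and after each special layer and each marked period. This leaves $O(Cb^2)$ special layers and intervals. No port of $X$ is attached in any of these intervals. Within one of them, $X$ is therefore a union of components of the part of $S$ in that interval. There are two cases.

- The interval lies in a block and stops before a slice has formed. Then each component meets at most $0.95b$ wires.
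- The interval is a run of unmarked periods. Then $X$ contains no station there, so it avoids the wires that are good in the first period. Each component meets at most $0.15b$ wires.

Settle these components recursively, and settle the special layers directly. The components in one interval have at most $2b$ boundary edges in total. By Lemma 1(b), there are $O(Cb^2(Cb+B^{1/4}))\le B$ open classes altogether. So we can merge and settle $X$.

*Joining the chunks.* For each $S$-class that consists of several chunk classes, choose a representative in each of them. Lemmas 1(b) and 6 join all these representatives to exits, by paths with load $O(C)$ on edges and exits.

We next connect the stations reached by each $S$-class. Suppose a class has stations on both sides of a boundary between periods. Then it has representatives on both sides, or one of its paths crosses the boundary. Only $b$ edges cross, so there are $O(Cb)$ such classes.

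Distribute these classes evenly over the at least $0.7b$ wires that are good in both adjacent periods. Give each class its wire throughout these two periods. Also, for each station that a class reaches, give the class that station's wire throughout its period.

In each period, $O(Cb)$ wire pieces have now been given out. Chain the pieces of each class into pairs, and join each pair through a slice of its own that meets both wires. This can be done greedily if the constant in $P$ is large enough. The congestion is $O(DC)$.

Only $O(Cb)$ representatives went to $\delta(S)$. Lemmas 1(a) and 5 connect them within their $S$-classes, using also one representative of the class that went to a station, if there is one. Now $S$ is settled. □

## 5 Randomized Rounding with Repairs

Put $\ell=(\log N)^\gamma$, $W=\ell^\omega$ and $\varepsilon=1/\omega$, where $\omega$ is a large constant. In this section $\tilde O(1)$ means $\ell^{O(1)}$, with an exponent independent of $\omega$.

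**Theorem 3.** *Let $H$ be a connected multigraph of size $N^{O(1)}$, partitioned into clusters. Suppose each cluster is a single vertex, or has $s\le W$ ports and at most $s^\gamma$ edges. Consider an instance of value $C=O(\log N)$ whose terminals are assigned to ports attached at their vertices, $O(C)$ per port. In polynomial time we can find, with high probability, a solution of congestion $O(C+\gamma\log W)$ or one of the following:*

(i) *a cut of a cluster with at least $a$ of its ports on each side and fewer than $\varepsilon a/10$ edges;*

(ii) *a cut of $H$ with $c\le W$ edges and $\nu>3\ell c$ on both sides.*

The proof occupies the rest of the section. We stop whenever (i) or (ii) is found. Let $C'$ be a sufficiently large constant multiple of $C$, and choose $K=O(C+\gamma\log W)$ so that
$$(2C')^K/K!\le W^{-\gamma-2}.\tag{1}$$

### 5.1 Hubs and taps

We select disjoint sets $Q$ until every cluster port can send one unit to their union with congestion $30\ell$.

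If this flow does not yet exist, some set $X$ outside the selected sets has $|\delta(X)|<\nu(X)/(30\ell)$. Apply T1 inside $X$, with the cluster ports and the ends of $\delta(X)$ as terminals and with $\alpha=1/\tilde O(1)$. This removes at most $\nu(X)/(30\ell)$ edges. Some piece $Q$ then has $|\delta(Q)|<\nu(Q)/(3\ell)$, and we select it.

By T2, a $1/\tilde O(1)$ fraction of the well-linked multiset of $Q$ is a crossbar $Z_Q$. Add a new vertex, a *hub*, adjacent to $Z_Q$. Call the resulting graph $H^*$. By well-linkedness, all cluster ports can send one unit each to the hubs with congestion $\tilde O(1)$.

We check by minimum cut computations that
$$\text{every cut of }H^*\text{ separating two hubs has at least }W/\tilde O(1)\text{ edges.}\tag{2}$$
Suppose this fails. If the smallest $\nu(Q)$ is below $W$, then that set $Q$ gives (ii). Otherwise take a separating cut with $c$ edges, where $c<\alpha|Z_Q|/2$ for all $Q$, $c<\alpha W/2$ and $c<W/(6\ell)$. More than $c/\alpha$ members of $Z_Q$ lie on the side of their hub. By well-linkedness, at most $c/\alpha$ of the cluster ports in $Q$ lie on the other side. So both sides have $\nu\ge W/2$, and we have (ii).

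Using a spanning tree, divide the cluster ports into groups of size between $\Gamma$ and $3\Gamma$, spanned by edge-disjoint subtrees. (If there are fewer than $\Gamma$ ports, use one group.) For a suitable $\Gamma=\tilde O(1)$, each group can send one unit to the hubs with total congestion 1. By flow integrality, the groups have edge-disjoint paths to hubs.

A subtree together with its path is a *tap*. Each edge lies in at most two taps. Put $\Lambda=9\Gamma^2\log^3N$.

### 5.2 Growing components

A component of a request's subgraph *touches* a port if it uses that edge or has a terminal assigned to that port. We may assume that the terminals of one request are at distinct vertices.

**Lemma 7.** *We can give the requests subgraphs of congestion $K$ such that each request is either connected or has only components that touch at least $\Lambda$ ports.*

*Proof.* A candidate is *short* if it uses fewer than $\Lambda$ edges between clusters. We partition each request into *bags*, initially single terminals. Each bag has $M/128$ disjoint spanning trees of short candidates. It is *finished* if it has at least $\Lambda$ terminals or is the whole request.

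A set of $j$ unfinished bags, with $2\le j\le\Lambda$, is *dense* if at least $(j-1)M/128$ short candidates run between them. Whenever we find a dense set, we merge a subset that has $M/128$ disjoint spanning trees, and start again. Bags thus have fewer than $\Lambda^2$ terminals.

Each bag chooses one of its trees uniformly. Each unfinished bag also chooses two *arrows*, independently and uniformly from a fixed set of $M$ candidates leaving it. If an arrow is not short, we keep only its initial part, up to its $\Lambda$-th edge between clusters. The bad events are the following assignments to these variables.

*Type 1: $K+1$ variables use a common edge.* Each value uses at most $2\Lambda^3W^\gamma\le W^{\gamma+1}$ edges. The expected number of variables using an edge is at most $C'$. By (1), these events contribute at most $2/W$ to each sum in T7.

*Type 2: a set of $j\le\Lambda$ unfinished bags is not dense, yet its $2j$ arrows are short, stay inside it, and connect it strongly.* Fix a bag in the set. A search from that bag has one of at most $4^j$ shapes, and the $j-1$ arrows of the search tree determine the set.

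The set is not dense, so the probabilities that its arrows are short and stay inside it sum to at most $j/32$. By the AM–GM inequality, the other $j+1$ arrows all do so with probability at most $32^{-j-1}$. The contribution to T7 is at most $\sum_{j\ge2}4^j\cdot2^{2j}\cdot32^{-j-1}<1/4$.

Apply T7. If some set of at most $\Lambda$ unfinished bags has only short arrows that stay inside it, then a minimal such set is dense, and we merge. Otherwise the arrows lead from every unfinished bag to a finished bag, to an arrow that is not short, or to more than $\Lambda$ bags. In each case the component touches at least $\Lambda$ ports. □

### 5.3 Sampling and repairing

For each request that is not yet connected, choose one terminal per component, and take new candidates for these representatives. Divide each candidate into *windows* of $\Lambda$ edges between clusters, ignoring the remainder.

Each window and each of these components touches at least $\Lambda/(3\Gamma)$ groups. Each group is touched by at most $3\Gamma\log^3N$ windows and components. By Hall's theorem, each window and each component can be given its own tap, whose group it touches.

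Break each candidate once in each window, at a port of the window's group. Call the pieces *segments*. Each end of a segment now has a hub, reached through a tap and possibly a component.

A cluster is *big* if it has at least $\log^4N$ ports and is not a single vertex. All edges not inside big clusters are *watched*. Two segments *conflict* if they share a watched edge. A segment has $\tilde O(1)$ watched edges, and hence $\tilde O(1)$ conflicts.

Let $A(\sigma)$ be the set of hubs of the segment $\sigma$ and of the segments conflicting with it. Take the family $\mathcal S$ of T4 in $H^*$, keeping only the sets that separate hubs. Call $\sigma$ *near* $S\in\mathcal S$ if $S$ splits $A(\sigma)$.

The hubs in $A(\sigma)$ are joined by a connected subgraph made of segments, components and taps. Each edge lies in this subgraph for only $\tilde O(1)$ segments $\sigma$. So at most $\eta|\delta(S)|$ segments are near $S$, where $\eta=\tilde O(1)$.

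We will replace some parts of candidates by *links*, which are demands between the hubs at their two ends.

**Shortcuts.** Mark each segment as a take-off with probability $\rho=1/\tilde O(1)$, and independently as a landing with the same probability. Scan each candidate. On reaching a take-off $\sigma$, look for the last landing $\sigma'$, not before $\sigma$, such that both are near a common set of $\mathcal S$. If it exists, replace $\sigma,\dots,\sigma'$ by one link and continue after $\sigma'$.

With high probability, each candidate retains $O(\rho^{-1}\log N)=\tilde O(1)$ segments near each $S$. Indeed, the scan reaches only that many before one of them is a take-off. After that it is past the last landing near $S$, and only that many follow.

Suppose the link from $\sigma$ to $\sigma'$ crosses $S'\in\mathcal S$. Then $\sigma$ or $\sigma'$ is near $S'$. Otherwise $A(\sigma)$ and $A(\sigma')$ would lie on opposite sides of $S'$, and a set splitting both would contradict laminarity. Counting marks, at most
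$$4\rho\eta|\delta(S')|+O(\log N)\tag{3}$$
of these links cross $S'$, with high probability.

**Sampling.** Use T6 to choose a spanning tree of candidates for each request, independently of the other requests. Any $q$ given candidates are all chosen with probability at most $M^{-q}$.

We use a standard consequence. Let $\mathcal F$ be a family of sets of candidates with $\sum_{F\in\mathcal F}M^{-|F|}\le\lambda$. Then $q$ disjoint members of $\mathcal F$ are chosen with probability at most $\lambda^q/q!$. So with high probability at most $O(\lambda+\log N)$ disjoint members are chosen.

A chosen, retained segment is a *victim* if one of its watched edges lies on more than $K$ chosen, retained segments. Replace each victim by a link. Every watched edge now carries at most $K$ segments.

Fix $S\in\mathcal S$. A victim $\sigma$ whose link crosses $S$ has a *witness*. It consists of the candidate of $\sigma$ and $K$ other candidates with retained segments through one watched edge of $\sigma$. By (1), the family of all possible witnesses has
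$$\lambda\le\eta|\delta(S)|\cdot\tilde O(1)\cdot C'^K/K!\le|\delta(S)|/W.$$

All segments in a witness are near $S$. A candidate retains $\tilde O(1)$ such segments, each with $\tilde O(1)$ conflicts. It therefore occurs in the witnesses of only $\tilde O(1)$ victims. Choosing disjoint witnesses greedily, we conclude that at most
$$\tilde O(1)\cdot\big(|\delta(S)|/W+1\big)\tag{4}$$
links of victims cross $S$, with high probability.

By (2), (3) and (4), the number of links crossing $S$ is at most $(4\rho\eta+\tilde O(1)/W)|\delta(S)|$. Choose $\rho$ small enough, and then $\omega$ large enough. Then T4 and T3 route all links in $H^*$ with congestion $O(1)$.

**Big clusters.** A *passage* is a maximal subpath of a candidate inside a big cluster, with at least one edge. It lies within one segment.

Fix a big cluster. The sets of $K+1$ candidates sharing one of its edges have $\lambda\le1$, by (1). Take a maximal disjoint family of chosen such sets, and *evict* its candidates from this cluster. With high probability at most $\log^3N$ candidates are evicted. The others put load at most $K$ on each edge of the cluster.

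For each candidate, treat in turn the clusters that evict it. Replace everything from its first to its last remaining passage there by one pair of ports of that cluster. Then, in each cluster, chain the ports so obtained for each request into pairs.

This gives at most $4\log^3N$ ends of pairs per cluster, and $O(K)$ per port. For the latter bound, note that a remaining passage ends at a port for one of three reasons: its segment uses that watched edge, the port is the breakpoint of its window, or its terminal is assigned there.

Run an approximate sparsest cut algorithm [12] on $\log^4N$ ports of the cluster. Either we find (i), or T2 gives a crossbar of at least $4\log^3N$ ports. Send the ends of the pairs to distinct members of the crossbar by a flow of congestion $O(K/\varepsilon)$. If that flow does not exist, its minimum cut gives (i). The crossbar then joins the pairs.

**Removing the hubs.** All requests are now connected in $H^*$ with congestion $O(K)$, and each hub edge is used by $O(1)$ requests. At each hub, chain the edges of each request into pairs, and route these through the crossbar $Z_Q$. The sets $Q$ are disjoint, so this adds $O(1)$ congestion. Theorem 3 follows. □

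## 6 The Approximation Guarantee

We build a hierarchy of routers from the top down. The root is $V$, with no ports and one layer. The leaves are single vertices.

**The children of a router.** Let $Y$ be a router with more than one vertex and at most $W$ ports. In each final layer $U$ of $Y$, replace every port by $8D$ parallel copies. Copies are used only for counting ports and distributing load. The region $U$ has at most $W^2$ ports.

If $U$ is a single vertex, it is a child of $Y$. Otherwise we maintain a partition of $U$ into clusters, initially single vertices. Each cluster is a single vertex or a proper subset of $U$ with at most $W$ ports. Lemma 4 partitions each cluster into routers, and these are children of $Y$.

Form $G_Y$ from $G$ by contracting each child and contracting $V\setminus Y$. The images of the original requests have value $C$ in $G_Y$. Fix candidates for them, and perform the following steps in $G_Y$.

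1. *Settle each cluster* by merging its vertices. They have $O(CW^\gamma)\le B$ open classes.
2. *Settle each final layer $U$.* For each $U$-class that consists of several cluster classes, move one representative of each to a port of its cluster, using Lemma 1(b). The moved representatives of each $U$-class form a request. These requests have value $O(C)$ in $U$, with $O(C)$ terminals per port. Add a vertex $z$ joined to all ports of $U$, if there are any, and apply Theorem 3 with $z$ as one more cluster. Deleting $z$ breaks the requests that use it into $O(KW^2)\le B$ pieces. Lemma 5 reconnects them inside $U$, using one terminal from each piece that has one.
3. *Settle $Y$* by going back through its $O(u^2)$ partitions. When the layers of a part are settled, keep one representative per open class of each layer. There are $O(CW\log N)\le B^{1/4}$ per layer. Lemma 1(a) and Theorem 2 then settle the part with congestion $O(\kappa C\log W)$.
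4. *Join each open $Y$-class to a port of $Y$*, using Lemma 1(b).

If Theorem 3 returns a cut, we improve the clusters of $U$ and restart the work on $Y$. We measure progress by $\Phi=\sum p(X)^{1+\varepsilon}$, summed over the clusters $X$.

In case (i), split the cluster. Suppose it has $s$ ports, $a\le s/2$ of them on one side, and the cut has $c<\varepsilon a/10$ edges. The two sides contribute at most
$$(a+c)(0.6s)^\varepsilon+(s-a+c)s^\varepsilon\le s^{1+\varepsilon}-\varepsilon/5,$$
because $1-0.6^\varepsilon\ge0.4\varepsilon$.

In case (ii), let $X$ be a side not containing $z$. It has $c$ ports. It is a proper subset of $U$, since the other side has $\nu>c$. Make the set $X'$ of Lemma 2 a new cluster. As $c^\varepsilon\le\ell$, the potential falls by at least $3\ell c-c-\ell c\ge1$.

Since $\Phi=N^{O(1)}$ initially, there are polynomially many restarts. The solution finally obtained in $G_Y$ has congestion
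$$L_0=O(K+u^2\kappa C\log W)=C\,t\,u^{O(1)}g(B^\gamma).$$

**Joining the solutions.** Let $L=\Theta(L_0)$, with a sufficiently large constant. At each router $Y$ and for each request, consider the ports of $Y$ that the request uses in the solution for $Y$ or for the parent of $Y$. Chain them into pairs. These pairs have load at most $L/2$.

Joining all such pairs connects every request. To see this, argue upward in the hierarchy. At each $Y$, either the request has been connected completely, or its terminals in $Y$ and all the ports it uses are connected to one another. At the root there are no open classes.

We route the pairs from the top down, keeping the invariant that each router receives pairs of load at most $L$. The router $Y$ joins its pairs by walks of congestion at most $4DL$, and at most $L/2$ inside final layers. Distributing the walks over the $8D$ copies of each port of a final layer leaves at most $L/2$ on each copy.

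Now delete the portions of these walks inside each child, and hand their end ports to that child as additional pairs. They have load at most $L/2$. Together with the child's own pairs, this maintains the invariant.

An edge of $G$ is finally used only on behalf of the smallest router containing both its ends. Its congestion is at most $L_0+4DL$.

*Proof of Theorem 1.* We have $B^\gamma\le2^{t^3}$. So we have turned any polynomial-time algorithm of ratio $g$ into one of ratio
$$g'(N)=t\,u^{O(1)}\,g\big(2^{t^3}\big).$$
Start with $g_0(N)=O(\log N)$. One application gives $g_1(N)=O((\log\log N)^5)$. Since $g_1(2^{t^3})=O(u^5)$, a second application gives $g_2(N)=t\,u^{O(1)}$.

Every recursion above splits a vertex set into disjoint parts, and every restart lowers a polynomially bounded potential. So the running time is polynomial. For a simple graph $N\le n^2$, which gives the stated bound. □

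For requests with two terminals, the relaxation is the multicommodity flow relaxation, so the lower bounds of [2] apply.

**Corollary.** *For multicast congestion and for path congestion in undirected graphs, the integrality gap of the relaxation is $(\log\log n)^{1\pm o(1)}$. Unless NP has randomized quasi-polynomial-time algorithms, so is the best ratio achievable in randomized polynomial time.*

## 7 Open questions

Theorem 1 misses the lower bound by a factor $(\log\log\log n)^{O(1)}$. Is the integrality gap exactly of order $\log\log n/\log\log\log n$? Better routers alone would not show this, because Theorem 2 pays for each of its $\log b$ levels.

Our algorithm also loses its full factor when the fractional congestion is moderately large. Can every solution of the relaxation be rounded to congestion $O(z+\log\log n)$?
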